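# The Power Descent need not converge: a threshold at α = 1 for infinite mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Power Descent and the Renyi Descent optimise the weights of a mixture by α-divergence minimisation. With infinitely many components and α < 1, the known convergence theorem for the Power Descent assumes that the iterates have a limit. We show that this assumption cannot be removed. For every α ≤ 1 we build a countable mixture on which the iterates do not converge weakly and have no subsequence converging in total variation. The kernel is positive and continuous on a compact parameter set, the gradients are bounded, the target is exactly a mixture, and the initial weights are within a factor 1 ± ε of the true ones. The case α = 0 shows that the EM (Richardson–Lucy) iteration for integral equations can fail to converge on exact data. For α > 1 we prove the opposite. If the gradients are bounded and some optimum has finite relative entropy with respect to the initial measure, then both algorithms converge in total variation, for a positive shift κ and under their usual step-size conditions.

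## 1 Introduction

Variational Inference approximates a posterior density by the closest member of a simpler family. When closeness is measured by an α-divergence, the range α < 1 is often preferred because it gives mass-covering approximations. Daudel, Douc and Portier [2] proposed to optimise over all mixtures of a given kernel, so that the unknown is a probability measure on the parameter space. Their Power Descent multiplies this measure by a power of the shifted gradient. Daudel and Douc [1] introduced a related algorithm, the Renyi Descent, and proved an $O(1/N)$ rate for its objective values.

A rate for the objective does not say whether the weights converge. For α < 1, the theorem of [2] identifies the limit of the Power Descent provided that it exists. The first result of [1] removes this proviso for finitely many linearly independent components. Its proof uses the finiteness of the set of fixed points, and the general case remained open.

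For α = 0 the question is much older. The Power Descent then contains the EM algorithm for a mixing distribution, also called the Richardson–Lucy or ML-EM iteration [3, 4]. In finite dimension its iterates always converge [5, 6]. For integral equations, its study goes back at least to Mülthei and Schorr [7]. Resmerita, Engl and Iusem [8] obtained weak convergence under boundedness assumptions on the kernel and on the iterates, and Pouchol and Verdier [9] studied the cluster points when there are finitely many observations. Recent analyses through mirror descent [10, 11] give rates for the objective. To our knowledge, it was not known whether the iterates must converge, even when the equation has a solution bounded above and below.

We answer these questions as follows.

- In Section 3 we prove that for every α ≤ 1 the limit may fail to exist, even from a starting point uniformly close to an exact solution (Theorem 2). The result covers the Power Descent, the Renyi Descent and the Entropic Mirror Descent, with any fixed learning rate. It gives a Richardson–Lucy counterexample on $[0,1]$ with a bounded, positive, measurable kernel (Corollary 3).
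- In Section 4 we prove that for α > 1 the iterates converge in total variation, under bounded gradients, a finite-entropy optimum and standard conditions on the parameters of the algorithm (Theorem 4). No compactness or identifiability is needed.

Both proofs have ancestors in Hilbert space. The idea of passing a fixed amount of mass from one coordinate to the next through many small turns comes from Baillon's example for gradient flows [12] and from the related examples of Güler [13] and Hundal [14]. Those examples choose a convex function or cone freely. Our task is to produce the effect with an α-divergence and a positive kernel, in the entropic geometry. The positive result adapts Bruck's argument for even convex functions [15].

## 2 Background

Let $(\mathsf Y,\mathcal Y,\nu)$ be a σ-finite measure space and $(\mathsf T,\mathcal T)$ a measurable space. Let $k(\theta,y)$ be a Markov kernel density with respect to $\nu$, and write $\mu k(y)=\int\mu(\mathrm d\theta)k(\theta,y)$. We denote by $\mathrm M_1(\mathsf T)$ the set of probability measures on $\mathsf T$, and by $\mathrm M_{1,\mu_1}(\mathsf T)$ the subset of those dominated by $\mu_1$.

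**Problem statement.** Let $f_\alpha$ be defined on $(0,\infty)$ by $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(u)=u^{\alpha-2}$. Thus $f_\alpha'(u)=(u^{\alpha-1}-1)/(\alpha-1)$, and $f_1'=\log$. Given a target $p$, the objective and its gradient are

$$
\Psi_\alpha(\mu)=\int f_\alpha\Big(\frac{\mu k}{p}\Big)\,p\,\mathrm d\nu,\qquad
b_\mu(\theta)=\int k(\theta,\cdot)\,f_\alpha'\Big(\frac{\mu k}{p}\Big)\,\mathrm d\nu .
$$

**The algorithms.** We consider iterations with exact gradients, of the form

$$
\mu_{n+1}(\mathrm d\theta)=\frac{\Gamma_n(b_{\mu_n}(\theta))\,\mu_n(\mathrm d\theta)}{\mu_n(\Gamma_n(b_{\mu_n}))}. \tag{1}
$$

For $\eta>0$ and $(\alpha-1)\kappa\ge0$, the three algorithms of [1, 2] are:

- the *Power Descent* ($\alpha\ne1$), with $\Gamma_n(v)=[(\alpha-1)(v+\kappa)+1]^{\eta/(1-\alpha)}$;
- the *Renyi Descent*, with $\Gamma_n(v)=\exp\big(-\eta v/[(\alpha-1)(\mu_n(b_{\mu_n})+\kappa)+1]\big)$;
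- the *Entropic Mirror Descent*, with $\Gamma_n(v)=e^{-\eta v}$.

As in [1], the Power Descent at α = 1 is understood to be the Entropic Mirror Descent. We use four assumptions.

**(A1)** $k>0$, $p>0$ and $\int p\,\mathrm d\nu<\infty$.

**(A2)** $\mathsf T$ is a compact metric space with its Borel σ-field, each $k(\cdot,y)$ is continuous, and
$$\int\sup_\theta k(\theta,\cdot)\,\sup_{\theta'}\big(k(\theta',\cdot)/p\big)^{\alpha-1}\,\mathrm d\nu<\infty .$$
If α = 0, we also require $\int\sup_\theta|\log(k(\theta,\cdot)/p)|\,p\,\mathrm d\nu<\infty$.

**(A3)** $|b|_\infty:=\sup_{\theta\in\mathsf T,\,\mu\in\mathrm M_1(\mathsf T)}|b_\mu(\theta)|<\infty$.

**(A4)** $\Psi_\alpha$ has a minimiser $\mu^\star$ over $\mathrm M_{1,\mu_1}(\mathsf T)$ with $KL(\mu^\star\|\mu_1)<\infty$.

Assumptions (A1), (A3) and (A4) form the setting of the $O(1/N)$ bounds in [1, 2]. Assumptions (A1) and (A2) are those of the following result, which motivates this work but is not used in our proofs.

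**Theorem 1** ([2, Theorem 4], recalled as [1, Theorem 1]). *Assume (A1) and (A2), and let $\alpha<1$, $\kappa\le0$ and $\eta\in(0,1]$. If the Power Descent converges weakly, then its limit is a fixed point at which $\Psi_\alpha$ equals its infimum over $\mathrm M_{1,\mu_1}(\mathsf T)$.*

## 3 Non-convergence when α ≤ 1

Our counterexample only depends on how $\Gamma_n$ behaves near zero. Given $M\ge1$, we call a sequence satisfying (1) an *$M$-regular descent* if, on $[-1/M,1/M]$, each $\Gamma_n$ is positive and $C^2$, with

$$
1/M\le-(\log\Gamma_n)'\le M,\qquad|(\log\Gamma_n)''|\le M .
$$

For any fixed $(\alpha,\eta,\kappa)$ there is an $M$ such that the three algorithms above are $M$-regular on every model with $|b|_\infty\le1/M$.

**Theorem 2.** *Let $\alpha\le1$, $M\ge1$ and $\varepsilon\in(0,1/10]$. There exist a countable compact set $\mathsf T\subset\mathbb R$, a countable set $\mathsf Y$, a kernel $k$ and measures $\mu_1,\mu^\star\in\mathrm M_1(\mathsf T)$ such that the following hold with $p=\mu^\star k$.*

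1. *Assumptions (A1)–(A4) are satisfied, with $|b|_\infty\le1/M$. The measure $\mu^\star$ is the only minimiser in $\mathrm M_{1,\mu_1}(\mathsf T)$, and $(1-\varepsilon)\mu^\star\le\mu_1\le(1+\varepsilon)\mu^\star$.*
2. *Every $M$-regular descent started at $\mu_1$ satisfies $\sum_n\Psi_\alpha(\mu_n)<\infty$.*
3. *No such descent converges weakly, and none has a subsequence that converges in total variation.*

In particular, the existence of the limit in Theorem 1 does not follow from its other hypotheses, even when (A3) and (A4) are added.

The proof is given in Appendix A, and we outline it here. The initial measure puts an excess mass $\varepsilon/4$ on one component. A long sequence of observations of rapidly decreasing probability forces this excess onto a second component, then onto a third, and so on. Each observation acts as a one-sided linear constraint, because an auxiliary component plays the role of a slack variable.

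A multiplicative algorithm would normally make an unused slack variable so small that it could not recover in time. When α ≤ 1 we have $f_\alpha'(0+)=-\infty$, so one further observation, of very small probability, keeps it away from zero. The objective then decreases so quickly that $\sum_n\Psi_\alpha(\mu_n)\ll\varepsilon^2$. This sum also bounds the total progress of the weights towards $\mu^\star$. A fixed amount of mass therefore keeps moving for ever.

Taking α = 0, η = 1 and κ = 0 gives the following consequence.

**Corollary 3.** *For every $\varepsilon>0$ there exist a measurable Markov kernel density $k:[0,1]^2\to(0,2]$ and a probability density $w^\star$ on $[0,1]$ with $|w^\star-1|\le\varepsilon$, with the following property. For the exact data $p(y)=\int_0^1w^\star(\theta)k(\theta,y)\,\mathrm d\theta$, the Richardson–Lucy iterates*

$$
w_1\equiv1,\qquad w_{n+1}(\theta)=w_n(\theta)\int_0^1\frac{k(\theta,y)\,p(y)}{\int_0^1w_n(\theta')k(\theta',y)\,\mathrm d\theta'}\,\mathrm dy
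$$

*have no subsequence converging in $L^1$, and $\int w_n\varphi$ fails to converge for some continuous function $\varphi$.*

## 4 Convergence when α > 1

For α > 1 the derivative $f_\alpha'$ is bounded near zero, and this rules out the behaviour of Theorem 2. Under (A3), set $S=\sup_{\theta,\mu}[(\alpha-1)b_\mu(\theta)+1]$.

**Theorem 4.** *Let $\alpha>1$ and assume (A1), (A3) and (A4). Let $(\mu_n)$ be one of the following:*

- *the Power Descent, with $\kappa>0$ and $\eta\in(0,1]$;*
- *the Renyi Descent, with $\kappa>0$ and $\eta S<(\alpha-1)\kappa$;*
- *the Entropic Mirror Descent, with $\eta S<1$.*

*Then $(\mu_n)$ converges in total variation to a minimiser $\mu_\infty$ of $\Psi_\alpha$ over $\mathrm M_{1,\mu_1}(\mathsf T)$. More precisely, for a constant $C$ depending only on $(\alpha,\eta,\kappa,S)$,*

$$
KL(\mu_\infty\|\mu_m)\le C\sum_{n\ge m}\big[\Psi_\alpha(\mu_n)-\Psi_\alpha(\mu^\star)\big]\xrightarrow[m\to\infty]{}0 .
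$$

The proof is given in Appendix B. The target need not be a mixture and the minimiser need not be unique. The condition on the Renyi Descent is the one used in [1, Example 2]. Table 1 summarises the results for the Power Descent.

**Table 1.** Convergence of the iterates of the Power Descent, with $\eta\in(0,1]$.

| | α ≤ 1 | α > 1, κ > 0 |
|---|---|---|
| [1, 2] | For α < 1: convergence for finitely many linearly independent components; limit assumed in general | $O(1/N)$ rate for the objective |
| This paper | The limit may not exist, even under (A1)–(A4) | Convergence in total variation under (A1), (A3), (A4) |

**Discussion.** The parameter set in Theorem 2 has two accumulation points, which carry the same component. If they are merged, the model still satisfies (A1)–(A4) and $\mu\mapsto\mu k$ becomes injective. The same iterates then converge weakly to $\mu^\star$, but not in total variation (Appendix A.6). So identifiability does not restore convergence in norm.

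In both versions the fitted densities $\mu_nk$ converge to $p$. What fails is the convergence of the weights, which are the object of interest in deconvolution and are used to select components in [1, 2].

## 5 Conclusion

Under (A1), (A3) and (A4), the Power Descent with $\eta\in(0,1]$ and a non-zero shift converges on every model if and only if α > 1. The obstruction for α ≤ 1 is the unbounded gradient of the divergence at regions that the approximation leaves uncovered. It affects every regular multiplicative update, including EM.

Our example uses very long time scales and a ratio $k/p$ that is not bounded away from zero. We do not know whether convergence in total variation can fail under (A4) for Gaussian kernels. Theorem 4 also leaves open the Power Descent with α > 1 and κ = 0.

## Appendix A. Proofs for Section 3

### A.1 Conventions

Fix $\alpha\le1$ and write $f=f_\alpha$ and $\Psi=\Psi_\alpha$. The model depends on an integer $J$, which is taken large in terms of $(\alpha,M,\varepsilon)$. The constants denoted by $C$ or implied by $\lesssim$ and $\asymp$ depend only on $(\alpha,M)$. The symbol $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in all measures, indices and times.

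The following bounds are consequences of $f''(u)=u^{\alpha-2}$:

$$
\begin{aligned}
&f(u)\gtrsim\min\{(u-1)^2,|u-1|\},\qquad f'(u)\le\log u &&(u>0),\\
&f'(u)^2\lesssim f'(u)(u-1)\lesssim f(u) &&(u\ge1/2),\\
&|f'(u)|\lesssim|f'(2u)| &&(0<u\le1/4).
\end{aligned}\tag{2}
$$

In particular $f(u)\le u\log u$ for $u\ge1$, and $f'(0+)=-\infty$.

### A.2 The model

**Scales.** Set $N_j=j^4$, $\rho_2=1$ and $\rho_{j+1}=\rho_jN_j^{-2(N_j+1)}$. Then $\log(1/\rho_j)\sim\frac85j^5\log j$, so for large $J$,

$$
\rho_{j-1}^{17/16}\le\rho_{j+1}\qquad(j\ge J).\tag{3}
$$

A *wall* is a pair $\ell=(j,i)$ with $j\ge J$ and $0\le i\le N_j$. We call $j$ its *stage*. Walls are ordered lexicographically, and $\ell+1$ is the successor of $\ell$. Put

$$
\rho_\ell=\rho_j,\qquad c_\ell=\rho_jN_j^{-2i}.
$$

Then $c_{\ell+1}=c_\ell/j^8$, $c_\ell\le\rho_j$ and $c_{\ell+1}\ge\rho_{j+1}$. Moreover $\sum_\ell\rho_\ell^a=o(1)$ for each fixed $a>0$.

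Define $\tau_\ell$ by $f'(2\tau_\ell)=-\rho_\ell^{-1/8}$. For large $J$ we have $\tau_\ell\le1/4$, and (2) gives

$$
\log(1/\tau_\ell)\lesssim\rho_\ell^{-1/8},\qquad|f'(v)|\lesssim\rho_\ell^{-1/8}\quad\text{for }\tau_\ell\le v\le1/\rho_\ell.\tag{4}
$$

**Components.** The set $\mathsf T$ consists of a *sink* $\mathsf o$, a *carrier* $j$ for each integer $j>J$, a *slack* $\ell$ for each wall, and an extra point $\infty$. Let $O$ be the set of odd carriers.

We embed $\mathsf T$ in $[0,1]$ by placing $\mathsf o$ at $0$ and $\infty$ at $1$. The points of $O$ form a sequence in $(1/2,1)$ tending to $1$. The remaining points form a sequence in $(0,1/2)$ tending to $0$. Thus $\mathsf T$ is compact, and $O\cup\{\infty\}$ is both open and closed.

Define

$$
\mu^\star(J+1)=\tfrac14,\qquad\mu^\star(j)=j^{-2}\ \ (j>J+1),\qquad\mu^\star(\ell)=\rho_\ell,\qquad\mu^\star(\infty)=0 .
$$

The sink receives the remaining mass, which is at least $0.7$ for large $J$. The measure $\mu_1$ is obtained from $\mu^\star$ by moving a mass $\varepsilon/4$ from the sink to the carrier $J+1$. The point $\infty$ never receives mass along a descent, and we omit it from entropy sums.

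For $\mu\in\mathrm M_1(\mathsf T)$ and $\ell=(j,i)$, write

$$
x_j=\mu(j)-\mu^\star(j),\qquad\sigma_\ell=\frac{\mu(\ell)}{\rho_\ell},\qquad L_\ell(x)=\frac i{N_j}\,x_j-\Big(1-\frac i{N_j}\Big)x_{j+1},
$$

with the convention $x_J=0$. We have $|L_\ell|\le1$, $L_{(j,0)}=-x_{j+1}$ and $L_{(j,N_j)}=x_j$.

**Observations.** The set $\mathsf Y$ carries the counting measure. It contains two points for each wall, and one further point $*$. To each $y$ we attach a mass $p(y)$ and an affine function $U_y(\mu)$:

| Point $y$ | $p(y)$ | $U_y(\mu)$ |
|---|---|---|
| wall point of $\ell$ | $c_\ell$ | $u_\ell=1+\frac14\big[L_\ell+\rho_\ell^{3/4}(\sigma_\ell-1)\big]$ |
| guard point of $\ell$ | $\rho_\ell^{15/8}$ | $v_\ell=\tau_\ell+(1-\tau_\ell)\sigma_\ell$ |
| $*$ | $1-\sum_{y\ne*}p(y)$ | $u_*=1-p(*)^{-1}\sum_{y\ne*}p(y)(U_y-1)$ |

For every $\mu$,

$$
\tfrac12\le u_\ell\lesssim\rho_\ell^{-1/4},\qquad\tau_\ell\le v_\ell\le\rho_\ell^{-1},\qquad u_*=1+o(1).\tag{5}
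$$

Set $k(\theta,y)=p(y)U_y(\delta_\theta)$. This is a positive Markov kernel, and $\mu k(y)=p(y)U_y(\mu)$. Since $U_y(\mu^\star)=1$ for all $y$, we have $p=\mu^\star k$.

**Proof of assertion 1 of Theorem 2.** Assumptions (A1) and (A4), and the comparison of $\mu_1$ with $\mu^\star$, are immediate.

For $y\ne*$, the function $k(\cdot,y)$ equals $k(\mathsf o,y)$ except at three isolated points or fewer, so it is continuous. At both points attached to $\ell$ we have $\sup_\theta k(\theta,y)\lesssim\rho_\ell^{3/4}$. Hence $k(\cdot,*)=1-\sum_{y\ne*}k(\cdot,y)$ is continuous by uniform convergence.

At the guard point we have the sharper bound $\sup_\theta k(\theta,y)\le\rho_\ell^{7/8}$. With (4) and (5), this gives

$$
\sum_y\sup_\theta k(\theta,y)=1+o(1),\qquad\sum_y\sup_\theta k(\theta,y)\,\sup_\mu|f'(U_y(\mu))|=o(1).\tag{6}
$$

Thus $|b|_\infty=o(1)$. Since $u^{\alpha-1}=1+(\alpha-1)f'(u)$, (6) also gives the main integrability condition in (A2). The additional one follows from $\sup_\mu(|\log u_\ell|+|\log v_\ell|)\lesssim\rho_\ell^{-1/8}$.

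Finally, $\mu k$ determines each $\sigma_\ell$ through $v_\ell$, and then each $x_j$ through $u_{(j,N_j)}$. So $\mu^\star$ is the only minimiser that gives no mass to $\infty$. ∎

The last argument also shows that

$$
\Psi(\mu_n)\to0\quad\Longrightarrow\quad\mu_n(\theta)\to\mu^\star(\theta)\ \text{ for every carrier or slack }\theta.\tag{7}
$$

### A.3 Estimates on the model

For $\mu\in\mathrm M_1(\mathsf T)$, put

$$
g(\theta)=b_\mu(\theta)-b_\mu(\mathsf o)=\sum_y[k(\theta,y)-k(\mathsf o,y)]\,f'(U_y).
$$

Write $g=\bar g+\hat g$, where $\hat g$ collects the guard points and $\bar g$ the others. Then $\hat g$ vanishes off the slacks, and $\hat g(\ell)=(1-\tau_\ell)\rho_\ell^{7/8}f'(v_\ell)$. Let $r$ be the measure on the slacks given by $r(\ell)=(\mu^\star(\ell)-\mu(\ell))_+$.

**Lemma 5.** *For every $\mu$ and every wall $\ell$, with $\Psi=\Psi(\mu)$:*

*(a) $\sup|\bar g|\le o(1)\sqrt\Psi$, $\ |\hat g(\ell)|\lesssim\rho_\ell^{3/4}$ and $(\mu+\mu^\star)(\hat g^2)\le o(1)\Psi$. Consequently $(\mu+\mu^\star)(g^2)\le o(1)\Psi$.*

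*(b) $r(\ell)\lesssim\rho_\ell^{1/16}\sqrt\Psi$ and $(L_\ell)_+\lesssim\sqrt{\Psi/c_\ell}$.*

*(c) $g(\ell)<0$ if $\mu(\ell)\le\tau_\ell\rho_\ell$, and $g(\ell)>0$ if $\mu(\ell)\ge3\rho_\ell^{1/4}$.*

*Proof.* We drop the index $\ell$ from $\rho,\tau,c,u,v,\sigma$.

(a) By (2), $|f'(u)|\lesssim\sqrt{\Psi/c}$. The wall point of $\ell$ therefore contributes at most $Cc\rho^{-1/4}\sqrt{\Psi/c}\le C\rho^{1/4}\sqrt\Psi$ to $|\bar g(\theta)|$. The point $*$ contributes $o(1)\sqrt\Psi$. Summing gives the first bound, and the second follows from (4).

Next we claim that $(1+v)f'(v)^2\lesssim\rho^{-1/4}f(v)$. For $v<1/2$, this follows from (4) and $f(v)\gtrsim1$. For $v\ge1/2$, it follows from (2), (4) and $1+v\le2+|v-1|$. Since $\mu(\ell)+\mu^\star(\ell)\lesssim\rho(1+v)$, we obtain

$$
(\mu(\ell)+\mu^\star(\ell))\,\hat g(\ell)^2\lesssim\rho^{5/8}\cdot\rho^{15/8}f(v).
$$

The terms $\rho^{15/8}f(v)$ sum to at most $\Psi$, which gives the third bound.

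(b) By (2), $(1-\sigma)_+\lesssim(1-v)_+\lesssim\rho^{-15/16}\sqrt\Psi$. This is the bound on $r(\ell)=\rho(1-\sigma)_+$. The bound on $L_\ell$ is trivial if $\Psi>c$. Otherwise $|u-1|\lesssim\sqrt{\Psi/c}$, and

$$
L_\ell\le4|u-1|+\rho^{-1/4}r(\ell)\lesssim\sqrt{\Psi/c}+\rho^{-3/16}\sqrt\Psi\lesssim\sqrt{\Psi/c}.
$$

(c) We have

$$
g(\ell)=\tfrac14c\rho^{-1/4}\,[f'(u)-f'(u_*)]+(1-\tau)\rho^{7/8}\,[f'(v)-f'(u_*)] .
$$

If $\sigma\le\tau$, then $u\le5/4$ and $v\le2\tau$. For large $J$, the first term is then at most $\rho^{3/4}/8$ and the second is at most $-\rho^{3/4}/2$. If $\mu(\ell)\ge3\rho^{1/4}$, then $u,v\ge5/4>u_*$, and both terms are positive. ∎

For $\ell=(j,i)$, call $z\in\mathrm M_1(\mathsf T)$ *$\ell$-adapted* if it has the following two properties:

- $u_{\ell'}(z)=1$ for all $\ell'\le\ell$;
- $\sigma_{\ell'}(z)\ge1$ for the walls $\ell'\le\ell$ of stages $j-1$ and $j$, and $\sigma_{\ell'}(z)=1$ for all other walls.

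**Lemma 6.** *There is a constant $C_0\ge1$, depending only on α, such that for large $J$ we have $\Psi(\mu_1)\le C_0c_{(J,0)}$ and $\Psi(z)\le C_0c_{\ell+1}$ for every $\ell$-adapted $z$. Moreover, if $g$ is computed at any $\mu$, then*

$$
z(g^2)\le o(1)\,\big(\Psi(\mu)+c_{\ell+1}\big).
$$

*Proof.* For $\ell'>\ell$ we have $|u_{\ell'}(z)-1|\le1/4$, and these wall points have total mass at most $2c_{\ell+1}$. Only the guards of stages $j-1$ and $j$ can have $v_{\ell'}(z)\ne1$, and they satisfy $1\le v_{\ell'}(z)\le1+\rho_{\ell'}^{-3/4}$. By (3),

$$
\sum_{\ell'}\rho_{\ell'}^{15/8}\big[|v_{\ell'}-1|+f(v_{\ell'})\big]\lesssim j^4\rho_{j-1}^{9/8}\log(1/\rho_{j-1})\le\rho_{j+1}\le c_{\ell+1}.
$$

It follows that $|u_*(z)-1|\lesssim c_{\ell+1}$, and so $\Psi(z)\lesssim c_{\ell+1}$. The bound for $\mu_1$ is obtained in the same way, since $\sigma_{\ell'}(\mu_1)=1$ for all walls.

Finally, $z$ agrees with $\mu^\star$ on the slacks outside stages $j-1$ and $j$. Lemma 5(a) therefore gives $z(g^2)\le o(1)\Psi(\mu)+C\rho_{j-1}^{3/2}$, and we conclude by (3). ∎

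### A.4 Bounds along a descent

Let $(\mu_n)$ be an $M$-regular descent. Write $\Psi_n=\Psi(\mu_n)$, and let $g_n$ be the function $g$ at $\mu_n$. Set

$$
h_n=\log\Gamma_n(b_{\mu_n})-\log\Gamma_n(b_{\mu_n}(\mathsf o)),\qquad d_n=\log\frac{\mu_{n+1}}{\mu_n}=h_n-\log\mu_n(e^{h_n}).
$$

The sign of $h_n$ is opposite to that of $g_n$. For large $J$, Taylor's formula gives some $\eta_n\in[1/M,M]$ such that

$$
|h_n|\le M|g_n|\le\log2,\qquad|h_n+\eta_ng_n|\le Mg_n^2.\tag{8}
$$

We now follow the usual mirror descent computation [16]. We have $\log\mu_n(e^{h_n})\le\mu_n(h_n+h_n^2)$, and convexity gives $(\mu_n-z)(g_n)\ge\Psi_n-\Psi(z)$. Hence, whenever $KL(z\|\mu_n)<\infty$,

$$
KL(z\|\mu_n)-KL(z\|\mu_{n+1})=z(d_n)\ge\eta_n[\Psi_n-\Psi(z)]-C\,(z+\mu_n)(g_n^2).\tag{9}
$$

**Lemma 7.** *We have $\sum_n\Psi_n\le M$. For all $n$, all walls $\ell$ and all carriers $j$,*

$$
\mu_n(\mathsf o)\ge\tfrac12,\qquad\tfrac14\tau_\ell\rho_\ell\le\mu_n(\ell)\le12\rho_\ell^{1/4},\qquad\Big|\log\frac{\mu_n(j)}{\mu^\star(j)}\Big|\lesssim1+(n-1)\rho_{j-1}.
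$$

*Proof.* Take $z=\mu^\star$ in (9). By Lemma 5(a), the right-hand side is at least $\Psi_n/(2M)$. Since $KL(\mu^\star\|\mu_1)\le\varepsilon^2\le1/100$, we get the bound on $\sum_n\Psi_n$. Pinsker's inequality then gives $\mu_n(\mathsf o)\ge1/2$.

Let $R_n(\theta)=\mu_n(\theta)/\mu_n(\mathsf o)$. Then $\mu_n\le R_n\le2\mu_n$ and $R_{n+1}=R_ne^{h_n}$, so $R_n$ changes by a factor of at most $2$ at each step. By Lemma 5(c), $R_n(\ell)$ increases when it is at most $\tau_\ell\rho_\ell$, and decreases when it is at least $6\rho_\ell^{1/4}$. It starts between these values, so it stays in $[\tau_\ell\rho_\ell/2,\,12\rho_\ell^{1/4}]$. This proves the bounds on the slacks.

These bounds imply $1/2\le u_\ell(\mu_n)\le5$. The carrier $j$ occurs only in walls $\ell\ge(j-1,0)$, and therefore

$$
|g_n(j)|\le\sum_{\ell\ge(j-1,0)}c_\ell\,|f'(u_\ell)-f'(u_*)|\lesssim\rho_{j-1}.
$$

Summing the increments of $\log R_n(j)$ gives the last bound. ∎

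Define

$$
t_\ell=\min\{n\ge1:\Psi_n\le2C_0c_\ell\}.
$$

These times are finite and nondecreasing in $\ell$. Lemma 6 gives $t_{(J,0)}=1$, and Lemma 7 gives $t_\ell-1\le M/c_\ell$.

**Lemma 8.** *Let $\ell=(j,i)$. The measure $\mu=\mu_{t_\ell}$ satisfies:*

*(a) $\sum_{\ell'<\ell}(L_{\ell'})_+\lesssim j^{-4}$;*

*(b) $\mu(j')\asymp\mu^\star(j')$ if $(j'-1,0)\ge\ell$, and $\mu(j')\gtrsim\mu^\star(j')$ for every carrier $j'$;*

*(c) $|\sigma_{\ell'}-1|\lesssim\rho_j^{1/4}$ for every wall $\ell'$ with $\rho_{\ell'}>\rho_j^{1/4}$.*

*Proof.* (a) Lemma 5(b) gives $(L_{\ell'})_+\lesssim\sqrt{c_\ell/c_{\ell'}}$. For $\ell'<\ell$, these square roots are at most $(j-1)^{-4}$, and they decay geometrically as $\ell'$ decreases.

(b) If $(j'-1,0)\ge\ell$, then $\rho_{j'-1}\le c_\ell$, and we apply Lemma 7. Otherwise $j'\le j+1$, and (a) gives $x_{j'}\ge-Cj^{-4}$, while $\mu^\star(j')\ge(j+1)^{-2}$.

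(c) We have $f(v_{\ell'})\le\rho_{\ell'}^{-15/8}\Psi(\mu)\lesssim\rho_j^{1/2}$, and we apply (2). ∎

### A.5 The sum of the objective values is small

The next statement improves the bound $\sum_n\Psi_n\lesssim KL(\mu^\star\|\mu_1)$ to one that vanishes with $1/J$ while $\varepsilon$ stays fixed.

**Proposition 9.** *For each wall $\ell=(j,i)$ there is an $\ell$-adapted measure $z_\ell$ such that*

$$
KL(z_\ell\|\mu_n)\lesssim\begin{cases}j^{-2}&\text{if }i=0,\\ j^{-6}&\text{if }i\ge1,\end{cases}\qquad\text{for }t_\ell\le n\le t_{\ell+1}.\tag{10}
$$

*Moreover, $\sum_n\Psi_n\lesssim1/J$.*

*Proof.* Let $\mu=\mu_{t_\ell}$, with coordinates $(x_{j'})$. We construct $z=z_\ell$, with coordinates $(x'_{j'})$. We use the formula

$$
KL(z\|\mu)=\sum_\theta\Big[z(\theta)\log\frac{z(\theta)}{\mu(\theta)}-z(\theta)+\mu(\theta)\Big],
$$

in which each term lies between $0$ and $(z(\theta)-\mu(\theta))^2/\mu(\theta)$.

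*Carriers.* Set $x'_{j'}=0$ for $j'<j$, and $x'_{j'}=x_{j'}$ for $j'\ge j+2$. With $s=i/N_j$, set

$$
\gamma=\big(s(x_j)_+-(1-s)(x_{j+1})_+\big)_+,\qquad x_j'=(x_j)_+-\gamma,\qquad x'_{j+1}=(x_{j+1})_++\gamma .
$$

Then $x'_j\ge0$, $x'_{j+1}\ge0$ and $L_\ell(x')\le0$. It follows that $L_{\ell'}(x')\le0$ for every $\ell'\le\ell$, with equality in all stages before $j-1$.

Apply Lemma 8(a) to the first and last walls of the earlier stages. This gives $\sum_{j'<j}|x_{j'}|+(x_j)_-\lesssim j^{-4}$. There are now two cases.

- If $i\ge1$, Lemma 8(a) also gives $(x_{j+1})_-\lesssim j^{-4}$. Since $L_{(j,i)}\le L_{(j,i-1)}+2/N_j$, it gives $\gamma\lesssim j^{-4}$ as well. Thus $\sum_{j'}|x'_{j'}-x_{j'}|\lesssim j^{-4}$.
- If $i=0$, then $\gamma=0$ and $(x_{j+1})_-\le j^{-2}$. For $j>J$, this holds because $\mu^\star(j+1)=(j+1)^{-2}$. For $j=J$, it holds because $\mu=\mu_1$. Thus $\sum_{j'}|x'_{j'}-x_{j'}|\lesssim j^{-2}$.

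Every modified carrier has $\mu(j')\gtrsim j^{-2}$, by Lemma 8(b). The carriers therefore contribute $O(j^{-6})$ to $KL(z\|\mu)$ if $i\ge1$, and $O(j^{-2})$ if $i=0$.

*Slacks.* Set $z(\ell')=\rho_{\ell'}-\rho_{\ell'}^{1/4}L_{\ell'}(x')$ for $\ell'\le\ell$, and $z(\ell')=\rho_{\ell'}$ for $\ell'>\ell$.

Suppose first that $\rho_{\ell'}\le\rho_j^{1/4}$. Both $z(\ell')$ and $\mu(\ell')$ are $O(\rho_{\ell'}^{1/4})$. By the lower bound in Lemma 7 and by (4), $\log(z(\ell')/\mu(\ell'))\le C\rho_{\ell'}^{-1/8}$. Hence these slacks contribute at most

$$
C\sum_{\rho_{\ell'}\le\rho_j^{1/4}}\rho_{\ell'}^{1/8}\le C\rho_j^{1/64}\sum_{\ell'}\rho_{\ell'}^{1/16}\lesssim j^{-8}
$$

to each of $KL(z\|\mu)$ and $\sum_\theta|z(\theta)-\mu(\theta)|$.

Suppose next that $\rho_{\ell'}>\rho_j^{1/4}$. By (3), $\ell'$ belongs to a stage before $j-1$, so $z(\ell')=\rho_{\ell'}$. By Lemma 8(c), these slacks contribute at most $C\rho_j^{1/4}\lesssim j^{-8}$ to the same two sums.

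*Sink.* Give the sink the remaining mass. Then $|z(\mathsf o)-\mu(\mathsf o)|$ is $O(j^{-4})$ if $i\ge1$, and $O(j^{-2})$ if $i=0$. Since $\mu(\mathsf o)\ge1/2$, the measure $z$ is a probability measure for large $J$. It is $\ell$-adapted by construction, and (10) holds at $n=t_\ell$.

*Summation.* For $t_\ell\le n<t_{\ell+1}$ we have $\Psi_n>2C_0c_{\ell+1}$. Lemmas 5(a) and 6 give $\Psi(z)\le\Psi_n/2$ and $(z+\mu_n)(g_n^2)\le o(1)\Psi_n$. By (9),

$$
KL(z\|\mu_n)-KL(z\|\mu_{n+1})\ge\frac{\Psi_n}{4M}.
$$

This proves (10) on the whole interval. It also bounds the sum of the $\Psi_n$ over $[t_\ell,t_{\ell+1})$ by $4M\,KL(z\|\mu_{t_\ell})$.

If $t_\ell\to\infty$, these intervals cover all times. Otherwise $\Psi_n=0$ at $n=\max_\ell t_\ell$, and the sequence is constant from then on. In both cases,

$$
\sum_n\Psi_n\lesssim\sum_{j\ge J}\big(j^{-2}+N_jj^{-6}\big)\lesssim1/J.\qquad∎
$$

### A.6 End of the proof of Theorem 2

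Assertion 2 is contained in Lemma 7. We prove assertion 3 in three steps.

*(i) A distance to $\mu^\star$ that barely decreases.* Let $\phi(t)=t-1-\log t$, and define

$$
H(\mu)=\sum_{\theta\text{ sink or carrier}}\mu^\star(\theta)\,\phi\Big(\frac{\mu(\theta)}{\mu^\star(\theta)}\Big)+\sum_\ell\mu^\star(\ell)\,\phi\big(\max\{\sigma_\ell,1\}\big).
$$

Then $0\le H(\mu)\le KL(\mu^\star\|\mu)$. Each term is a convex $C^1$ function of $\log\mu(\theta)$, with derivative $\xi(\theta)$, where $\xi=\mu-\mu^\star+r$. Evaluating $\xi$ and $r$ at $\mu_n$, we get

$$
H(\mu_{n+1})-H(\mu_n)\ge\xi(d_n)=\xi(h_n)-r(\mathsf T)\log\mu_n(e^{h_n}).
$$

By Lemma 5, $r(\mathsf T)\lesssim\sqrt{\Psi_n}$ and $|\log\mu_n(e^{h_n})|\lesssim\mu_n(|g_n|)\lesssim\sqrt{\Psi_n}$. Since $|\xi|\le\mu_n+\mu^\star$, (8) and Lemma 5(a) give $\xi(h_n)\ge-\eta_n\xi(g_n)-C\Psi_n$.

It remains to bound $\xi(g_n)=(\mu_n-\mu^\star)(\bar g_n)+\xi(\hat g_n)+r(\bar g_n)$. This equals

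$$
\sum_{y\text{ wall point or }*}p(y)f'(U_y)(U_y-1)+\sum_\ell\rho_\ell^{15/8}f'(v_\ell)(v_\ell-1)_++r(\bar g_n).
$$

In the two sums, every non-zero term has an argument of at least $1/2$, so both are $O(\Psi_n)$ by (2). The last term is $O(\Psi_n)$ by Lemma 5. Therefore

$$
H(\mu_{n+1})\ge H(\mu_n)-C\Psi_n .
$$

Now $H(\mu_1)\ge\phi(1+\varepsilon)/4\ge\varepsilon^2/10$. By Proposition 9, we can fix $J$ so large that

$$
H(\mu_n)\ge\varepsilon^2/20\qquad\text{for all }n.
$$

In particular $\mu_n\ne\mu^\star$ for all $n$. Hence $\Psi_n>0$ for all $n$, and $t_\ell\to\infty$.

*(ii) Total variation.* At time $t_\ell$, the ratio $\mu_{t_\ell}/\mu^\star$ is bounded below on the sink and on the carriers, by Lemmas 7 and 8(b). On such a range, $\phi(t)\lesssim|t-1|$. Consequently

$$
\|\mu_{t_\ell}-\mu^\star\|_1\gtrsim H(\mu_{t_\ell})\gtrsim\varepsilon^2.\tag{11}
$$

By (10) and Pinsker's inequality, $\max_{t_\ell\le n\le t_{\ell+1}}\|\mu_n-\mu_{t_\ell}\|_1\to0$ as $\ell\to\infty$. Thus $\liminf_n\|\mu_n-\mu^\star\|_1>0$. By (7), the only possible limit of a subsequence in total variation is $\mu^\star$. So no subsequence converges in total variation.

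*(iii) Weak convergence.* Let $n_j=t_{(j,0)}$. We claim that, as $j\to\infty$,

$$
\sum_{\theta\notin\{\mathsf o,j\}}|\mu_{n_j}(\theta)-\mu^\star(\theta)|\to0,\qquad\liminf_j\mu_{n_j}(j)>0.\tag{12}
$$

The carriers before $j$ contribute $O(j^{-4})$ to the sum, by Lemma 8(a). Those after $j$ contribute $O(1/j)$, by Lemma 8(b). The contribution of the slacks tends to zero by (7), the upper bound in Lemma 7 and dominated convergence. This proves the first statement.

The total mass is fixed, so $\|\mu_{n_j}-\mu^\star\|_1-2|\mu_{n_j}(j)-\mu^\star(j)|\to0$. The second statement now follows from (11) and $\mu^\star(j)\to0$.

By (12), $\mu_{n_j}(O)$ tends to $\mu^\star(O)$ along even $j$, and has a strictly larger lower limit along odd $j$. The indicator of $O\cup\{\infty\}$ is continuous on $\mathsf T$. Hence $(\mu_n)$ does not converge weakly. ∎

For the variant mentioned in Section 4, delete $\infty$ and let all carriers and slacks accumulate at $\mathsf o$. The verification in A.2 still applies, and it shows that $\mu\mapsto\mu k$ is now injective. The iterates are unchanged. They converge weakly to $\mu^\star$ by (7), and step (ii) still holds.

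### A.7 Proof of Corollary 3

We may assume $\varepsilon\le1/10$. Take the model above with α = 0, with $\varepsilon/2$ in place of $\varepsilon$, and with $M$ chosen for the Power Descent with η = 1 and κ = 0.

Up to a countable set, partition the θ-interval $[0,1]$ into intervals $I_\theta$ of lengths $\mu_1(\theta)$. Put $a=1-\mu_1(O)$. Arrange the intervals of $O$ so that they fill $(a,1)$ and accumulate only at $1$, and let the others fill $(0,a)$.

Let $\Lambda=\sum_y\sup_\theta k(\theta,y)$, which is at most $2$ by (6). Partition the $y$-interval into intervals $I'_y$ of lengths $\sup_\theta k(\theta,y)/\Lambda$. Assign the leftover points of both partitions to any cell. Define the new kernel to be $k(\theta,y)/|I'_y|\in(0,2]$ on $I_\theta\times I'_y$, and set $w^\star=\mu^\star(\theta)/\mu_1(\theta)$ on $I_\theta$. Then $|w^\star-1|\le\varepsilon$.

By induction, $w_n=\mu_n(\theta)/\mu_1(\theta)$ on $I_\theta$. The $L^1$ distances between the $w_n$ thus equal the $\ell^1$ distances between the $\mu_n$, which gives the first claim. For the second, apply (12) with a continuous $\varphi$ that vanishes on $[0,a]$ and satisfies $\varphi(1)=1$. ∎

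## Appendix B. Proof of Theorem 4

Here α > 1, $f=f_\alpha$ and $\Psi=\Psi_\alpha$, and constants depend only on $(\alpha,\eta,\kappa,S)$. Put

$$
s_\mu(\theta)=(\alpha-1)b_\mu(\theta)+1=\int k(\theta,\cdot)(\mu k/p)^{\alpha-1}\,\mathrm d\nu\in[0,S].
$$

Up to an additive constant, $\Psi(\mu)=\mu(s_\mu)/(\alpha(\alpha-1))$, so $\Psi$ is finite everywhere. Write

$$
b_n=b_{\mu_n},\qquad\tilde b_n=b_n-\mu_n(b_n),\qquad V_n=\mu_n(\tilde b_n^2),\qquad\Delta_n=\Psi(\mu_n)-\Psi(\mu^\star),
$$

and let $G_n=\mathrm d\mu_{n+1}/\mathrm d\mu_n$ be given by (1).

*(i) The gaps decrease and are summable.* This step follows the covariance argument of [1, 2]. Jensen's inequality gives

$$
(\mu_{n+1}k)^\alpha\le(\mu_nk)^{\alpha-1}\,(G_n^\alpha\mu_n)k .
$$

Together with $G^\alpha-1\le\alpha G^{\alpha-1}(G-1)$, this yields

$$
\Delta_n-\Delta_{n+1}\ge\frac1{\alpha-1}\,\mathrm{Cov}_{\mu_n}\big(s_{\mu_n}G_n^{\alpha-1},\,-G_n\big).
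$$

View $G_n$ as a function of $s\in[0,S]$. It is bounded above and below, and $-G_n'\gtrsim1$. For the Power Descent, $sG_n^{\alpha-1}$ is proportional to $s(s+(\alpha-1)\kappa)^{-\eta}$. For the other two algorithms it is proportional to $se^{-a_ns}$, with $\sup_na_nS<1$. In all three cases its derivative is bounded below by a positive constant. Hence $\Delta_n-\Delta_{n+1}\gtrsim V_n$, so $(\Delta_n)$ is nonincreasing and $\sum_nV_n<\infty$.

On the range of the gradients, $\log\Gamma_n$ is convex with bounded second derivative, and $\eta_n:=-(\log\Gamma_n)'(\mu_n(b_n))\asymp1$. Taylor's formula at $\mu_n(b_n)$, applied to both the numerator and the denominator of (1), gives

$$
-CV_n\le\log G_n+\eta_n\tilde b_n\le C\,\tilde b_n^2.\tag{13}
$$

By the lower bound and the convexity of $\Psi$,

$$
KL(\mu^\star\|\mu_n)-KL(\mu^\star\|\mu_{n+1})=\mu^\star(\log G_n)\ge\eta_n\Delta_n-CV_n .
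$$

Assumption (A4) now gives $\sum_n\Delta_n<\infty$.

*(ii) A decomposition of the gap.* Set

$$
u^\star=\frac{\mu^\star k}p,\qquad\omega=(u^\star)^\alpha\,p\,\nu,\qquad\beta=b_{\mu^\star}-\mu^\star(b_{\mu^\star}).
$$

The identity $f(u)-f(u^\star)-f'(u^\star)(u-u^\star)=(u^\star)^\alpha f(u/u^\star)$ gives, for every $\zeta\in\mathrm M_1(\mathsf T)$,

$$
\Psi(\zeta)-\Psi(\mu^\star)=\zeta(\beta)+\int f\Big(\frac{\zeta k}{\mu^\star k}\Big)\,\mathrm d\omega .
$$

Replace $\zeta$ by $(1-t)\mu^\star+t\zeta$. By convexity and dominated convergence, the integral divided by $t$ tends to zero as $t\to0$. The minimality of $\mu^\star$ thus gives $\zeta(\beta)\ge0$ for all $\zeta\ll\mu_1$, that is, $\beta\ge0$ $\mu_1$-almost everywhere. With $v_n=\mu_nk/\mu^\star k$, we deduce

$$
0\le\mu_n(\beta)\le\Delta_n,\qquad\int f(v_n)\,\mathrm d\omega\le\Delta_n.\tag{14}
$$

We also have

$$
e_n(\theta):=b_n(\theta)-b_{\mu^\star}(\theta)=\int k(\theta,\cdot)\,(u^\star)^{\alpha-1}f'(v_n)\,\mathrm d\nu .
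$$

*(iii) A symmetry inequality.* Let $\psi(a)=a$ for $0\le a\le1$, and $\psi(a)=a^{\alpha-1}$ for $a\ge1$. Because α > 1, we have $|f'(v)|\asymp\psi(|v-1|)$ and $f(v)\asymp|v-1|\,\psi(|v-1|)$ for all $v>0$. As $\psi$ is increasing, $\psi(a)a'\le\psi(a)a+\psi(a')a'$. Hence

$$
|f'(v)|\,|v'-1|\lesssim f(v)+f(v')\qquad(v,v'>0).\tag{15}
$$

This inequality fails as $v\to0$ when α ≤ 1.

*(iv) The Cauchy property.* Let $N\ge n$. By (14), (15) and $\Delta_N\le\Delta_n$,

$$
-\mu_N(\tilde b_n)=(\mu_n-\mu_N)(\beta)+\int f'(v_n)(v_n-v_N)\,\mathrm d\omega\le C\Delta_n.\tag{16}
$$

We next bound $\mu_N(\tilde b_n^2)$. Let $\chi(v)=f'(v)^2$ for $v\le2$, and $\chi(v)=f'(v)$ for $v>2$. Split the integral defining $e_n$ at $v_n=2$. The part on $\{v_n\le2\}$ is bounded, and we apply the Cauchy–Schwarz inequality to it, using $s_{\mu^\star}\le S$. The other part is nonnegative, and it is bounded because $e_n$ is, so its square is at most a constant times itself. Therefore

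$$
e_n(\theta)^2\lesssim\int k(\theta,\cdot)\,(u^\star)^{\alpha-1}\chi(v_n)\,\mathrm d\nu .
$$

Since $\chi\lesssim f$ and $\chi\lesssim|f'|$, (14) and (15) give

$$
\mu_N(e_n^2)\lesssim\int\big(1+|v_N-1|\big)\chi(v_n)\,\mathrm d\omega\lesssim\Delta_n .
$$

As $\beta$ is bounded and almost everywhere nonnegative, we also have $\mu_N(\beta^2)\lesssim\Delta_n$. Both bounds hold for $N=n$ as well. Since $\tilde b_n=\beta+e_n-\mu_n(\beta+e_n)$, it follows that $\mu_N(\tilde b_n^2)\lesssim\Delta_n$.

Combining this with (16) and the upper bound in (13) gives $\mu_N(\log G_n)\le C\Delta_n$. Hence, for $N>m$,

$$
KL(\mu_N\|\mu_m)=\sum_{n=m}^{N-1}\mu_N(\log G_n)\le C\sum_{n\ge m}\Delta_n .
$$

By Pinsker's inequality and step (i), $(\mu_n)$ is Cauchy in total variation. Its limit $\mu_\infty$ is dominated by $\mu_1$. The stated bound on $KL(\mu_\infty\|\mu_m)$ follows from the lower semicontinuity of the relative entropy.

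Finally, convexity and (A3) give $\Psi(\mu_\infty)-\Psi(\mu_n)\le(\mu_\infty-\mu_n)(b_{\mu_\infty})\to0$. So $\mu_\infty$ is a minimiser. ∎
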